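# An elementary proof of the α-rank guarantee for low-rank payoff tensors under cross sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun et al. (2024) state that the α-rank distribution of a game with $k$ agents, $n$ strategies per agent, and payoff tensors of multilinear rank $r$ can be estimated from noisy payoffs at $O((nr^{k-1}+r^{(k-1)/2}n^{k/2})\,\mathrm{poly}\ln n)$ joint strategies. Their argument imports a long analysis of tensor completion and a Markov chain perturbation bound. The statement needs two corrections: its constant must depend on the coherence $\mu$ of the payoffs, and it is false for the zero-filled estimator that it cites. This paper gives a short, self-contained proof for a corrected procedure, in which the sample contains a random cross and missing payoffs are filled by linear programming. The stated accuracy, confidence, and budgets are all retained. For bounded payoffs and fixed $k$, $O(n(\mu r\ln n)^{k-1})$ joint strategies suffice. The number of interactions per joint strategy is polynomial in $n$ instead of superexponential, and no condition number appears. The only results used without proof are Hoeffding's inequality and the Eckart–Young theorem.

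**Key words:** Strategy evaluation; α-rank; Tensor completion; Cross sampling

## 1 Introduction

When several learning agents share a system, such as the buildings on a power grid, the value of each agent's strategy depends on the choices of the others. The α-rank method (Omidshafiei et al., 2019) scores joint strategies by the stationary distribution of a Markov chain built from their payoffs. However, there are $n^k$ joint strategies, and their payoffs are usually available only through noisy simulation.

Rowland et al. (2019) bounded the number of interactions needed when every joint strategy is simulated. For two agents, Du et al. (2021) used matrix completion to avoid simulating most pairs. Sun et al. (2024) carried this approach over to tensors in their TcEval algorithms. Their main result, Theorem 2, joins the perturbation bound of Rowland et al. (2019) to the completion theory of Xia et al. (2021). The latter requires concentration inequalities for random tensors and matrix U-statistics, together with perturbation theory for singular subspaces.

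Active sampling allows a more direct route, since a low-rank tensor can be rebuilt from a small core and the fibers through it (Caiafa and Cichocki, 2010; Zhang, 2019). The closest earlier work is the Chidori CUR decomposition of Cai et al. (2021), whose sampling pattern we use. The noise analyses of Zhang (2019) and Cai et al. (2021) control inverses of perturbed matrices under singular value conditions, and the analysis of random cores uses matrix concentration. We avoid both tools. The interpolation coefficients are fitted under an $\ell_1$ bound, which reduces stability to the triangle inequality. A second-moment calculation shows that such coefficients exist.

This paper makes three contributions:

1. We prove both theorems of Sun et al. (2024) from four short lemmas, for the procedure of Section 3 and with a constant that depends on coherence.
2. For this procedure, we remove the $n^{k/2}$ term, the condition number, and the superexponential factor from their bounds.
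3. We show by two examples that the dependence on coherence cannot be dropped and that zero filling cannot be kept.

## 2 Game modeling and problem description

### 2.1 Game modeling

Let $n,k\ge2$, $S=[n]^k$, and let $M^i\in\mathbb R^S$ be the expected payoff tensor of agent $i$. Write $\boldsymbol M=(M^1,\dots,M^k)$. An interaction at $s\in S$ returns a fresh random vector in $[-M_{\max},M_{\max}]^k$ with mean $\boldsymbol M(s)$. For any array, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{\rm F}$ is the Frobenius norm. For vectors, $\|\cdot\|$ is the Euclidean norm.

Fix a ranking strength $\alpha>0$ and an integer population size $p\ge2$, and put $\eta=1/(k(n-1))$. If $s\ne t$ differ only in the strategy of agent $i$, the transition probability is

$$
C_{s,t}=\eta\,\rho\big(M^i(t)-M^i(s)\big),\qquad
\rho(x)=\frac{1-e^{-\alpha x}}{1-e^{-p\alpha x}}=\Big(\sum_{l=0}^{p-1}e^{-l\alpha x}\Big)^{-1}. \tag{1}
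$$

The last expression also covers $x=0$. Other off-diagonal entries vanish, and the diagonal makes each row sum to one. The chain is irreducible, and $\pi_{\boldsymbol M}$ denotes its stationary distribution.

A mode-$j$ fiber of a tensor is a vector obtained by fixing all coordinates except the $j$th. These fibers are the columns of the mode-$j$ unfolding. We assume that every unfolding of every $M^i$ has rank at most $r$, where $1\le r\le n$. Let the columns of $U^{ij}$ be an orthonormal basis for the span of the mode-$j$ fibers of $M^i$. The coherence $\mu$ is the least number $\mu\ge1$ such that all rows satisfy

$$
\|U^{ij}_a\|^2\le\mu r/n. \tag{2}
$$

This definition excludes no game, since $\mu\le n/r$ always holds.

### 2.2 Problem description

For an accuracy $\xi>0$, define

$$
H=\sum_{l=1}^{|S|-1}\binom{|S|}{l}l^{|S|},\quad
L=2\alpha e^{2\alpha M_{\max}},\quad
g=\eta\frac{e^{2\alpha M_{\max}}-1}{e^{2p\alpha M_{\max}}-1},\quad
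\varepsilon_0=\frac{\xi g}{18LH}.
$$

We take Eq. (1), $L$, and $g$ from Rowland et al. (2019), because Sun et al. (2024) reproduce them with misprints.

Theorem 2 of Sun et al. (2024) concerns $m$ actively sampled joint strategies, each simulated $N_{\rm r}$ times, where

$$
m\ge C_0\gamma^2\big(nr^{k-1}+r^{(k-1)/2}n^{k/2}\big)\,\mathrm{poly}\ln n, \tag{3}
$$

$$
N_{\rm r}\ge 2M_{\max}^2\,\varepsilon_0^{-2}\,m\,\Re^2\ln(2mkn^2). \tag{4}
$$

Here $C_0$ and $\gamma$ are unspecified constants, and $\Re\ge1$ is a factor that grows with the condition number of the payoffs. The conclusion is that the α-rank distribution of the completed payoffs is within $\xi$ of $\pi_{\boldsymbol M}$ in every entry, with probability at least $1-2/n^2$. Their Theorem 1 is the companion statement for entrywise noise below $\tau=\varepsilon_0/(n^{k/2}\Re)$.

For the completion step, called PS-HOSVD, they refer to Xia et al. (2021). That estimator rescales the observations, fills the missing entries with zeros, and projects onto subspaces found by spectral initialization and power iteration. With this estimator, run at the true rank, the statement is false (Section 5.2). What we prove is therefore a corrected statement, which differs from the printed one as follows:

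1. The constant $\gamma$ is specified by $\gamma^2=\mu^{k-1}$. A factor at least this large occurs in Theorem 3 of Xia et al. (2021).
2. Zero filling is replaced by interpolation. The power iteration then starts from the ordinary higher-order singular value decomposition (HOSVD).
3. The first batch of samples is a random cross, whereas TcEval starts from uniformly sampled entries. This change is our choice, and we do not claim that it is necessary. The rest of the budget may be spent by any active rule.

## 3 Strategy evaluation by cross sampling and tensor completion

### 3.1 Estimating α-rank from a cross

For $I\subseteq[n]$, the *cross* of $I$ consists of the joint strategies with at most one coordinate outside $I$. It has at most $kn|I|^{k-1}$ elements. The *core* of a tensor is its restriction to $I^k$. Its $j$th *arm* is the $n\times|I|^{k-1}$ matrix of mode-$j$ fibers whose other coordinates lie in $I$.

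A subscript $I$ selects the rows in $I$, so the $j$th arm restricted to $I$ is the mode-$j$ unfolding of the core. The operator $W_1\otimes\dots\otimes W_k$ applies $W_j$ along mode $j$ for each $j$.

**Algorithm 1** Evaluation from a random cross

**Input:** rank $r$; number $m$ of distinct joint strategies, $kn\le m\le|S|$.

1. Let $d$ be the largest integer with $knd^{k-1}\le m$, so that $d<n$. Draw $b_1,\dots,b_d$ independently and uniformly from $[n]$, and let $I$ be the set of values drawn. Call an $n\times|I|$ matrix *admissible* if each row has $\ell_1$ norm at most $B=2\sqrt d$.
2. Observe the payoffs on the cross of $I$. Then observe further joint strategies, chosen by any rule, until the sample $\Omega$ has size $m$.
3. For each agent, let $\hat G$ be the observed core and $\hat F_j$ the observed arms. By linear programming, find an admissible $\hat W_j$ minimizing $\|\hat F_j-W(\hat F_j)_I\|_\infty$. Let $Z$ equal the observations on $\Omega$ and $(\hat W_1\otimes\dots\otimes\hat W_k)\hat G$ elsewhere.
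4. For each agent, let $P_j$ project mode $j$ onto the $r$ leading left singular vectors of the mode-$j$ unfolding of $Z$. Perform any number of power steps, each of which recomputes one $P_j$ from $(\prod_{l\ne j}P_l)Z$ in place of $Z$. Set $\overline M=P_1\cdots P_kZ$.

**Output:** $\bar\pi=\pi_{\overline{\boldsymbol M}}$.

Step 4 is kept to match TcEval. The proofs also apply if it is omitted.

### 3.2 Sampling complexity

The only condition that we need on the sample size is

$$
m\ge\min\Big\{|S|,\ kn\big\lceil\mu r\ln(4k^2rn^2)\big\rceil^{k-1}\Big\}. \tag{5}
$$

Since $4k^2rn^2\le n^{2k+3}$, the right side is at most $k(4k+6)^{k-1}\mu^{k-1}nr^{k-1}\ln^{k-1}n$. Thus (3) implies (5) with $C_0=k(4k+6)^{k-1}$, $\gamma^2=\mu^{k-1}$, and $\mathrm{poly}\ln n=\ln^{k-1}n$.

## 4 Complexity analysis for noisy payoffs

The two guarantees are stated below and proved in the appendix. For any $\xi>0$, put

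$$
A=10k^{3/2}(2n)^k,\qquad \varepsilon=\frac{\xi}{8\alpha p|S|A}. \tag{6}
$$

**Theorem 1** (Bounded perturbation) Let $\boldsymbol M$ have unfolding ranks at most $r$ and coherence $\mu$, and let $m$ satisfy (5). Suppose that Algorithm 1 observes entries of a table $\hat{\boldsymbol M}$ with $\|\hat{\boldsymbol M}-\boldsymbol M\|_\infty\le\varepsilon$. Then

$$
P\big(\|\bar\pi-\pi_{\hat{\boldsymbol M}}\|_\infty\le\xi\big)\ge1-1/n^2.
$$

**Theorem 2** (Random payoffs) Let $\boldsymbol M$ and $m$ be as in Theorem 1. Suppose that each observation in Algorithm 1 is the mean of $N_{\rm r}$ independent interactions with values in $[-M_{\max},M_{\max}]^k$, where

$$
N_{\rm r}\ge2M_{\max}^2\,\varepsilon^{-2}\ln(2mkn^2). \tag{7}
$$

Then

$$
P\big(\|\bar\pi-\pi_{\boldsymbol M}\|_\infty\le\xi\big)\ge1-2/n^2.
$$

These theorems cover the whole parameter range of Section 2.2, because $\varepsilon_0\le\varepsilon$. To check this, note that $g\le1/(kp)$ and $L\ge2\alpha$. Since $|S|\ge4$, the last term of $H$ gives $H\ge|S|(|S|-1)^4\ge|S|^4$. Also $A\le4k|S|^3$, because $10\sqrt k\le4\cdot2^k$ and $2^k\le|S|$. Hence

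$$
\tau\le\varepsilon_0\le\frac{\xi}{36\alpha pk|S|^4}\le\varepsilon .
$$

So (4) implies (7), and noise below $\tau$ meets the hypothesis of Theorem 1.

The sample mean may be replaced by any payoff predictor that obeys the tail bound (A2), conditionally on earlier observations. Sun et al. (2024) assert this tail bound for their predictor and use no other property of it. We do not verify that assertion.

## 5 Counterexamples to the uncorrected statement

The examples in this section are not used in the proofs of Theorems 1 and 2. Both are noiseless, so $N_{\rm r}$ plays no role. In both, all agents share one tensor $M$. Eq. (1) gives $\rho(x)/\rho(-x)=e^{(p-1)\alpha x}$, so detailed balance yields

$$
\pi_M(s)\propto e^{(p-1)\alpha M(s)}. \tag{8}
$$

### 5.1 Role of coherence

Let $M=e_t$ be the indicator of an unknown $t\in S$. This tensor has rank one and condition number one. By (8), different choices of $t$ give different distributions. Take $\xi$ below half the least distance between them.

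Consider any method that examines $m$ joint strategies, and fix its random seed. Unless $t$ is among the $m$ queries made when all answers are zero, the output is one fixed vector. That vector is correct for at most one $t$, so the method succeeds for at most $m+1$ values of $t$. Averaging over the seed shows that, for some $t$, the success probability is at most $(m+1)/n^k$. Thus (3) cannot suffice for large $n$ if its constants depend only on $k$, the rank, and the condition number.

### 5.2 Failure of zero filling

Let

$$
M(s)=\theta^{\nu(s)},\qquad\theta=e^{1/|S|},\qquad\nu(s)=\sum_{j=1}^k(s^j-1)n^{j-1}.
$$

This is an outer product of nonconstant vectors with entries in $[1,e]$, so $r=1$ and $\mu\le e^2$. Given samples $\omega_1,\dots,\omega_m$, the zero-filled estimator at rank one gives every agent a tensor

$$
X=P_1\cdots P_kT,\qquad T=\frac{|S|}{m}\sum_{l=1}^mM(\omega_l)e_{\omega_l},
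$$

where $P_j$ is a rank-one orthogonal projection along mode $j$. We claim that $\pi_X\ne\pi_M$ whenever $m<|S|$.

Otherwise, (8) gives $X=M+c$ for a constant $c$. If $c\ne0$, the unfoldings of $M+c$ have rank two, so $X=M$. Since $X$ is an orthogonal projection of $T$, we get $\langle T,M\rangle=\langle M,M\rangle$. If $s$ is sampled $m_s$ times, this reads

$$
\sum_{s\in S}(|S|m_s-m)\,\theta^{2\nu(s)}=0.
$$

The exponents are distinct and $\theta$ is transcendental. Hence $m_s=m/|S|\in(0,1)$, which is impossible.

The tensors $X$ arising from all samples of size $m<|S|$ and all choices of projections form a compact set. By continuity, $\|\pi_X-\pi_M\|_\infty$ has a positive minimum on this set. For any smaller $\xi$, the estimator fails with probability one, whatever the sampling rule, initialization, or number of power steps.

This is consistent with Xia et al. (2021). Their error bound contains the larger of the noise level and $\|M\|_\infty$. Lemma A2 of Sun et al. (2024) retains only the noise.

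## 6 Conclusions

With a random cross in the sample and interpolation in place of zero filling, the guarantee stated for TcEval has an elementary proof, with a constant depending on $k$ and the coherence. The saving is in the number of distinct joint strategies simulated. The interaction count (7) is far below (4), but it still grows like $n^{4k}\ln n$ for fixed $k$, and we have not tried to optimize it.

## Appendix: Proofs of the theorems

Four lemmas are needed. The first uses the randomized Kaczmarz contraction of Strohmer and Vershynin (2009). Building a representation from a shrinking residual is also the idea of the golfing scheme of Gross (2011).

**Lemma A1** Suppose $d\ge\mu r\ln(4k^2rn^2)$. With probability at least $1-1/n^2$, for every agent $i$ and mode $j$ there is an admissible $W$ such that $v=Wv_I$ for all mode-$j$ fibers $v$ of $M^i$.

**Proof** Fix $i$ and $j$. If $M^i=0$, take $W=0$. Otherwise write $U=U^{ij}$ and $u_a=\sqrt{n/(\mu r)}\,U_a$. Then $\|u_a\|\le1$ by (2). Since $U$ has orthonormal columns, $\mathbb E\langle u_b,x\rangle^2=\|x\|^2/(\mu r)$ for uniform $b\in[n]$.

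Starting from $x_0=x$, define

$$
\lambda_t=\langle u_{b_t},x_{t-1}\rangle,\qquad x_t=x_{t-1}-\lambda_tu_{b_t}\qquad(1\le t\le d).
$$

Expanding the square gives $\|x_t\|^2\le\|x_{t-1}\|^2-\lambda_t^2$. Summing this over $t$ gives the first bound below, and taking conditional expectations gives the second:

$$
\sum_t\lambda_t^2\le\|x\|^2,\qquad\mathbb E\|x_d\|^2\le e^{-d/(\mu r)}\|x\|^2.
$$

Now $x_d=Qx$ for a random matrix $Q$ that does not depend on $x$. Summing the second bound over an orthonormal basis gives $\mathbb E\|Q\|_{\rm F}^2\le re^{-d/(\mu r)}\le1/(4k^2n^2)$. By Markov's inequality, $\|Q\|_{\rm F}\le1/2$ except with probability at most $1/(k^2n^2)$.

Assume $\|Q\|_{\rm F}\le1/2$. For every $x$, the first bound and the Cauchy–Schwarz inequality give

$$
x-Qx=\sum_t\lambda_tu_{b_t},\qquad\sum_t|\lambda_t|\le\sqrt d\,\|x\|.
$$

Apply this to $x,Qx,Q^2x,\dots$ and add. This writes $x$ as a combination of the $u_b$, $b\in I$, with coefficients of $\ell_1$ norm at most $2\sqrt d\,\|x\|$.

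Use the coefficients for $x=u_a$ as row $a$ of $W$. Then $W$ is admissible and $U=WU_I$, so every fiber $v=Uz$ satisfies $v=Wv_I$. A union bound over the $k^2$ pairs $(i,j)$ finishes the proof. □

The next two lemmas concern a single agent, with payoff tensor $M$. Keeping interpolation coefficients small is a familiar source of stability. It is achieved through maximal volume by Goreinov and Tyrtyshnikov (2001) and through trimming by Zhang (2019). Here it is imposed as a constraint.

**Lemma A2** Suppose that the event of Lemma A1 holds and that all observations have error at most $\varepsilon$. Then $\|Z-M\|_\infty\le5kB^k\varepsilon$.

**Proof** Let $G$ and $F_j$ be the true core and arms, and let $W_j$ be the matrices from Lemma A1. Extending one coordinate at a time from $I$ to $[n]$ gives $M=(W_1\otimes\dots\otimes W_k)G$.

An admissible matrix, applied along any mode, multiplies $\|\cdot\|_\infty$ by at most $B$. So for admissible $W$, the true residual $F_j-W(F_j)_I$ and the observed residual $\hat F_j-W(\hat F_j)_I$ differ entrywise by at most $(1+B)\varepsilon\le2B\varepsilon$.

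The true residual of $W_j$ is zero. By minimality, $\hat W_j$ has observed residual at most $2B\varepsilon$, and hence true residual at most $4B\varepsilon$. That is,

$$
\|(W_j-\hat W_j)(F_j)_I\|_\infty\le4B\varepsilon,
$$

where $(F_j)_I$ is the mode-$j$ unfolding of $G$.

In $(\hat W_1\otimes\dots\otimes\hat W_k)\hat G$, first replace $\hat G$ by $G$. This changes each entry by at most $B^k\varepsilon$. Then replace each $\hat W_j$ by $W_j$ in turn. Since the other $k-1$ factors are admissible, each replacement costs at most $B^{k-1}\cdot4B\varepsilon$. The total is $(4k+1)B^k\varepsilon\le5kB^k\varepsilon$. The entries of $Z$ on $\Omega$ have error at most $\varepsilon$ by assumption. □

The third lemma is the standard HOSVD estimate (De Lathauwer et al., 2000a, 2000b). It uses the Eckart–Young theorem: projecting a matrix onto its $r$ leading left singular vectors gives a nearest matrix of rank at most $r$ in Frobenius norm.

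**Lemma A3** After any number of power steps, $\|\overline M-M\|_{\rm F}\le(1+\sqrt k)\|Z-M\|_{\rm F}$.

**Proof** The $P_j$ are commuting orthogonal projections, and each unfolding of $M$ has rank at most $r$. At initialization, therefore,

$$
\|Z-P_1\cdots P_kZ\|_{\rm F}^2\le\sum_j\|Z-P_jZ\|_{\rm F}^2\le k\|Z-M\|_{\rm F}^2.
$$

A power step maximizes $\|P_1\cdots P_kZ\|_{\rm F}$ over one projection, so it cannot increase the left side. The triangle inequality gives the claim. □

The last lemma applies the relative perturbation bound of O'Cinneide (1993) to Eq. (1). We derive it from the classical tree formula (Freidlin and Wentzell, 1998), whose proof is included.

**Lemma A4** For any two payoff tables, $\|\pi_{\boldsymbol X}-\pi_{\boldsymbol Y}\|_\infty\le4\alpha p|S|\,\|\boldsymbol X-\boldsymbol Y\|_\infty$.

**Proof** Define the weight of a directed graph on $S$ as the product of $C_{s,t}$ over its edges. Let $w(s)>0$ be the total weight of the spanning trees directed toward $s$. Consider the loopless graphs in which every vertex has one outgoing edge and the only cycle passes through $s$. Compute their total weight in two ways, by deleting the cycle edge that leaves $s$ or the one that enters $s$:

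$$
w(s)\sum_{t\ne s}C_{s,t}=\sum_{t\ne s}w(t)C_{t,s}.
$$

These are the stationarity equations, so $\pi(s)=w(s)/\sum_tw(t)$.

Put $\delta=\|\boldsymbol X-\boldsymbol Y\|_\infty$. By Eq. (1), $(\ln\rho)'$ is a weighted average of $0,\alpha,\dots,(p-1)\alpha$. Passing from $\boldsymbol X$ to $\boldsymbol Y$ thus changes the logarithm of each nonzero off-diagonal $C_{s,t}$ by at most $2\alpha p\delta$. A tree has fewer than $|S|$ edges, so $\ln w(s)$ and $\ln\sum_tw(t)$ each change by at most $2\alpha p|S|\delta$. Hence $\ln\pi(s)$ changes by at most $4\alpha p|S|\delta$. Finally, $|a-b|\le|\ln a-\ln b|$ for $a,b\in(0,1]$. □

**Proof of Theorem 1** If $m<|S|$, then (5) gives the hypothesis of Lemma A1, and we let $E$ be the event of that lemma. If $m=|S|$, then $Z$ consists entirely of observations and the bound of Lemma A2 is immediate, so we let $E$ be the sure event. In both cases, $P(E)\ge1-1/n^2$.

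On $E$, whenever all observations have error at most $\varepsilon$, Lemmas A2 and A3 and the bound $B\le2\sqrt n$ give

$$
\|\overline{\boldsymbol M}-\boldsymbol M\|_\infty\le2\sqrt k\cdot n^{k/2}\cdot5kB^k\varepsilon\le A\varepsilon. \tag{A1}
$$

Thus $\|\overline{\boldsymbol M}-\hat{\boldsymbol M}\|_\infty\le2A\varepsilon$. By Lemma A4 and (6), $\|\bar\pi-\pi_{\hat{\boldsymbol M}}\|_\infty\le8\alpha p|S|A\varepsilon=\xi$. □

**Proof of Theorem 2** Condition on everything up to the selection of a joint strategy $s$. The observation $\hat M^i(s)$ is then an average of $N_{\rm r}$ independent variables in $[-M_{\max},M_{\max}]$ with mean $M^i(s)$. Hoeffding's inequality and (7) give

$$
P\big(|\hat M^i(s)-M^i(s)|>\varepsilon\big)\le2\exp\Big(-\frac{N_{\rm r}\varepsilon^2}{2M_{\max}^2}\Big)\le\frac1{mkn^2}. \tag{A2}
$$

Take a union bound over the $mk$ observations and the complement of $E$. With probability at least $1-2/n^2$, the event $E$ holds and all observation errors are at most $\varepsilon$. Then (A1) applies, and Lemma A4 yields $\|\bar\pi-\pi_{\boldsymbol M}\|_\infty\le4\alpha p|S|A\varepsilon\le\xi$. □
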